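# The Optimal Certified Accuracy against Backdoor Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified defenses against backdoor attacks are compared by plotting certified accuracy against the number of poisoned examples. We determine the best such curve that a deterministic training–test procedure can guarantee in binary classification. The adversary replaces $R$ of $n$ training examples and perturbs the test input within an arbitrary trigger set. Suppose that a class of VC dimension $d$ has best trigger-robust error at most $\tau\le1/2$, and that $d(R+1)=o(n)$. Then the minimax certified error is

$$2\tau\,\Phi\!\left(\frac{R}{\sqrt{n\,v(\tau)}}\right)+o(1),\qquad v(\tau)=\max\{\tau(1-\tau),\,2\tau(1-2\tau)\},$$

where $\Phi$ is the standard normal distribution function. Certification is therefore asymptotically free exactly when $R=o(\sqrt n)$, and it doubles the error when $R\gg\sqrt n$. We also determine the worst-case finite-sample excess error up to logarithmic factors. The optimal procedure compares a differentially private vote with a threshold chosen by a tamper-resistant coin extracted from the data. The lower bound is isoperimetric and applies to every deterministic procedure.

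## 1 Introduction

A backdoor adversary alters the training set and then adds a trigger to the test input. A prediction is certified if no such joint attack can change it. Saxena et al. [1] obtain certificates by composing the privacy profiles of randomized training and inference mechanisms and predicting the most likely label. Their certificates can be tight for a given mechanism. This leaves open how much accuracy the best procedure must give up, and they list the loss of utility among the limitations of their approach.

Learning theory gives a partial answer for poisoning alone. Let $\mathrm{OPT}$ be the error of the best hypothesis in a class of VC dimension $d$. Hanneke et al. [2] construct a deterministic learner with certified error $C\cdot\mathrm{OPT}+O(dR/n)$ for a constant $C$. They also show that the leading constant must be at least $2$ once $R$ exceeds $\sqrt n$ by logarithmic factors. Majority voting over the randomized learner of Chornomaz et al. [3] attains the constant $2$, by Markov's inequality. To our knowledge, no constant below $2$ was known for general classes at any $R\ge1$. We ask:

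> *What is the highest certified accuracy that a training–test procedure can guarantee at each poisoning budget?*

**Contributions.** We answer this question with sharp constants, for every VC class and every family of triggers (Theorem 4.1). The optimal leading constant rises from $1$ to $2$ along a Gaussian curve on the scale $R\asymp\sqrt n$. The class and the triggers affect this curve only through $\mathrm{OPT}$.

We also show that the worst-case excess certified error is $\widetilde\Theta(\min\{1,R/\sqrt n+\sqrt{d(R+1)/n}\})$ (Theorem 4.2). Finally, the threshold $\sqrt n$ persists for unordered datasets under additions and removals (Theorem 4.3).

## 2 Related Work

**Certification Against Backdoor and Poisoning Attacks.** Randomized smoothing [4], partition aggregation [5] and bagging [6] certify a majority vote through its margin. The frameworks of [1, 7] treat joint attacks on composed mechanisms. These works analyze a given procedure, whereas we optimize over all procedures.

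**Learning under Targeted Poisoning.** Gao et al. [8] formalized learning when the poisoner knows the test point. Hanneke et al. [2] found the realizable rate $\Theta(dR/n)$. Their agnostic lower bound combines an intermediate value argument with concentration of measure. We keep the first ingredient and replace the second by a sharp isoperimetric inequality.

Chornomaz et al. [3] showed that randomized learners have optimal excess error $\widetilde\Theta(\sqrt{dR/n})$. They allow a public seed, provided that it is independent of the data distribution, and they average the error over this seed. A smoothed classifier has no seed, since its randomness has been integrated out. Our results quantify the cost of this difference.

**Robustness and Stability.** VC classes are learnable under test-time perturbations [9], with sample complexity linear in $d$ [10, 11]. Lemma 5.1(a) follows Montasser's use of bagged robust empirical risk minimizers [10]. Lemma 5.1(b) combines it with boosting-based compression [9] and the subsample-and-select method of [12, 3]. We prove both for completeness and do not claim their ideas as new.

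**Coin Flipping and Isoperimetry.** Our coin is related to von Neumann's extractor [13] and to collective coin flipping [14]. Selection by a random threshold is familiar from replicable learning [15]. The lower bound uses Bobkov's tensorization argument [16, 17]. The variance that appears in both bounds is the spread constant of Alon, Boppana and Spencer [18].

## 3 Background and Preliminaries

**Backdoor Threat Model.** Examples lie in $\mathcal Z=\mathcal X\times\{0,1\}$, where $\mathcal X$ is a standard Borel space. Each input $x$ has a trigger set $U(x)\ni x$, such as a norm ball. The distance $\mathrm{dist}(S,S')$ counts the positions in which $S,S'\in\mathcal Z^n$ differ. We make the customary assumption that all suprema and selections below are measurable.

**Certified Error.** As in [1], a *procedure* is a function $\mathcal J$ from a training set and a test input to a label. Its certified error on a distribution $D$ is

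$$\mathrm{Err}_R(\mathcal J,D)=\Pr_{S\sim D^n,\,(x,y)\sim D}\big[\exists S',x':\ \mathrm{dist}(S,S')\le R,\ x'\in U(x),\ \mathcal J(S',x')\ne y\big].$$

Thus $1-\mathrm{Err}_R$ is the certified accuracy under an exact certificate, and it bounds the certified accuracy under any sound one.

**Benchmark.** For $p:\mathcal X\to[0,1]$ let

$$\ell(p,(x,y))=\sup_{x'\in U(x)}|p(x')-y|.$$

Write $\ell_D(p)$ and $\ell_S(p)$ for its population and empirical means. For a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ of VC dimension $d\ge1$, let $\mathrm{OPT}(D)=\inf_{h\in\mathcal H}\ell_D(h)$.

Call $(\mathcal H,U)$ *nontrivial* if there are $h_0,h_1\in\mathcal H$, an input $x_1$ and an example $z_0$ such that

$$\ell(h_b,(x_1,b))=\ell(h_b,z_0)=0\qquad\text{for }b=0,1.$$

Affine classifiers with norm-ball triggers are nontrivial. Without triggers, so is every class with at least three members.

**Stable Predictors.** A map $S\mapsto p_S\in[0,1]^{\mathcal X}$ is *$\gamma$-stable* if $\|p_S-p_{S'}\|_\infty\le\gamma\,\mathrm{dist}(S,S')$. Equivalently, for each $x$, predicting $1$ with probability $p_S(x)$ is $(0,\gamma)$-differentially private. Exchanging a training example with the test example gives the standard bound [19]

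$$\mathbb E\,\ell_D(p_S)\le\mathbb E\,\ell_S(p_S)+\gamma.\tag{1}$$

**Spread.** Let $w(u)=u(1-u)$. The spread of $D$ is $V(D)=\sup_{E\subseteq\mathcal Z}w(D(E))$. By convexity of the variance, this is the largest variance under $D$ of a function with values in $[0,1]$.

**Notation.** For $x>0$, put $\Gamma(x,V)=2\Phi(x/\sqrt V)-1$ if $V>0$, and $\Gamma(x,V)=1$ otherwise. This function is continuous. We write $[x]_a^b$ for $x$ clipped to $[a,b]$, and $C$ for universal constants. Primes mark quantities computed from a poisoned sample.

## 4 The Optimal Certified-Accuracy Curve

For $r\in[0,\infty]$ and $\tau\in(0,1)$ define

$$v(\tau)=\max\{w(\tau),w(2\tau)\},\qquad \Psi_r(\tau)=2\tau\,\Phi\big(r/\sqrt{v(\tau)}\big),$$

and set $\Psi_r(0)=0$. In asymptotic statements, $\mathcal H$, $U$ and $R$ may all depend on $n$.

**Theorem 4.1 (Optimal curve).** *Let $(\mathcal H,U)$ be nontrivial, $d(R+1)/n\to0$ and $R/\sqrt n\to r\in[0,\infty]$. For every $\tau\in[0,1/2]$,*

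$$\inf_{\mathcal J}\ \sup_{D:\ \mathrm{OPT}(D)\le\tau}\mathrm{Err}_R(\mathcal J,D)\ \longrightarrow\ \Psi_r(\tau).$$

*One sequence of procedures attains the upper bound for all $\tau$ simultaneously.*

For example, at $\tau=0.1$ the optimal certified accuracies for $r=0,\,0.2,\,0.4,\,0.8,\,\infty$ are about $90\%$, $86.2\%$, $83.2\%$, $80.5\%$ and $80\%$. The condition $d(R+1)=o(n)$ cannot be dropped, since the realizable error already has order $dR/n$ [2].

**Where the formula comes from.** Let $x_1$ carry each label with mass $\tau$, and put the remaining mass on $z_0$. As the two label masses cross, the prediction at $x_1$ must switch. At the switch it is a fair coin determined by the sample.

The coin that is hardest to bias is the sign of a sum of bounded terms of maximal variance. For this distribution that variance is $v(\tau)$. With $R$ substitutions, the adversary can force a chosen outcome with probability about $\Phi(R/\sqrt{nv(\tau)})$, and this affects mass $2\tau$. Theorem 4.1 says that no class, trigger family or distribution is harder than this example.

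**Theorem 4.2 (Finite samples).** *For all $\mathcal H$, $U$, $n\ge4$ and $R\ge0$, there is a procedure such that for every $D$,*

$$\mathrm{Err}_R(\mathcal J,D)\le\mathrm{OPT}(D)+C(R+1)\sqrt{\frac{\mathrm{OPT}(D)}n}+C\log n\,\sqrt{\frac{d(R+1)}n}.$$

*If $(\mathcal H,U)$ is nontrivial, then for every procedure there is a $D$ with*

$$\mathrm{Err}_R(\mathcal J,D)\ge\mathrm{OPT}(D)+\tfrac18\min\{1,R/\sqrt n\}.$$

Without triggers, every learner for a class of VC dimension $d$ has excess error $\widetilde\Omega(\min\{1,\sqrt{d(R+1)/n}\})$ on some distribution. This is [3, Theorem 1] for $R\ge1$ and the classical agnostic lower bound for $R=0$. Hence the minimax excess certified error of a nontrivial class without triggers is

$$\widetilde\Theta\Big(\min\Big\{1,\ \frac R{\sqrt n}+\sqrt{\frac{d(R+1)}n}\Big\}\Big),$$

and no trigger family makes the rate worse. The cost of determinism is the additive term $R/\sqrt n$, which does not depend on $d$.

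These procedures use the order of the examples. The threshold $\sqrt n$ does not depend on having an order.

**Theorem 4.3 (Additions and removals).** *If $d,R=o(\sqrt n)$, there is a procedure that depends only on the multiset of examples and has certified error at most $\mathrm{OPT}(D)+o(1)$, uniformly in $D$, against $R$ additions or removals combined with triggers.*

Conversely, a substitution is one removal and one addition, so the lower bound of Theorem 4.2 applies in this model with budget $\lfloor R/2\rfloor$. We prove the lower bounds in Appendix A and the upper bounds in Appendix B.

## 5 Designing Optimal Training–Test Procedures

All our procedures predict $\mathbf 1[p(x)>\theta]$ for a stable predictor $p$. Majority voting uses $\theta=1/2$, which may double the loss of $p$. Some other threshold does as well as $p$ itself, but the adversary can influence any rule that selects it. We make the selection depend mainly on a single coin that is as hard to bias as possible.

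**Step 1: A stable vote.** For a tuple $T$ of examples, let $h_T$ minimize $\ell_T$ over $\mathcal H$. The *bagged predictor* on $S\in\mathcal Z^N$ is $p_S=\mathbb E_I\,h_{S_I}$, where $I$ is uniform on $[N]^m$.

**Lemma 5.1.** *Let $N\ge2$ and $S\sim D^N$.*

*(a) The bagged predictor is $(m/N)$-stable, and $\mathbb E\,\ell_D(p_S)\le\mathrm{OPT}(D)+C\sqrt{d/m}+m/N$.*

*(b) For each $\gamma\in(0,1]$ there is a $\gamma$-stable predictor with $\mathbb E\,\ell_D(p_S)\le\mathrm{OPT}(D)+\gamma+Cd\log^2N/(\gamma N)$ for every $D$.*

**Step 2: A tamper-resistant coin.** The next statistic nearly attains the spread of the unknown distribution, while each substitution moves it by essentially at most one.

**Lemma 5.2.** *Fix $\varepsilon\in(0,1)$ and $r_0<\infty$. There are maps $g:\mathcal Z^N\to\mathbb R$ with the following properties for $S\sim D^N$, uniformly in $D$ as $N\to\infty$.*

*(i) With probability $1-o(1)$, every $S'$ with $\mathrm{dist}(S,S')\le r_0\sqrt N$ satisfies $|g(S')-g(S)|\le\mathrm{dist}(S,S')+\varepsilon\sqrt N$.*

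*(ii) We have $\mathbb E\,g(S)^2\le N/4$, and for each $x>0$,*

$$\sup_a\Pr\big[|g(S)/\sqrt N-a|\le x\big]\le\Gamma(x,V(D)-\varepsilon)+o(1).$$

**Step 3: Choosing the threshold.** Fix a small $\varepsilon>0$. Split the sample into $S_1,S_2,S_3$, where $|S_1|=|S_2|=\lceil\varepsilon n\rceil$ and $|S_3|=N$. Let $p=p_{S_1}$ and $G=g(S_3)/\sqrt N$. Give each example the score

$$s(x,0)=\sup_{x'\in U(x)}p(x'),\qquad s(x,1)=\inf_{x'\in U(x)}p(x').$$

Let $J=\lceil5/\varepsilon^2\rceil$ and $\theta_j=j/J$ for $j\in[J]$. For $z=(x,y)$, define the error and the cost of threshold $j$ by

$$e_j(z)=\mathbf 1[y=0,\ s(z)>\theta_j]+\mathbf 1[y=1,\ s(z)\le\theta_j],$$

$$c_j(z)=\max\Big\{e_j(z),\ \varepsilon^{-1}\big[\,2-J|s(z)-\theta_j|\,\big]_0^1\Big\}.$$

The cost penalizes thresholds that lie close to many scores. Let $\hat L_j$ be the mean of $c_j$ on $S_2$, and let $t(x)=[\varepsilon+\varepsilon^2x]_0^{2\varepsilon}$. The procedure uses the threshold $\theta_{\hat\jmath}$, where

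$$\hat\jmath=\min\big\{j:\ \hat L_j-\min_k\hat L_k\le t(G)\big\}.\tag{2}$$

**Proposition 5.3 (Sharp rounding).** *Let $R/\sqrt n\to r\in(0,\infty)$. For each $\zeta>0$ there is an $\varepsilon>0$ with the following property. If the predictor is $\gamma$-stable and $\gamma\sqrt n\to0$, then procedure (2) satisfies*

$$\mathrm{Err}_R(\mathcal J,D)\le\Psi_r(\tau)+\zeta+o(1),$$

*uniformly over all $D$ and $\tau\in[0,1/2]$ with $\mathbb E\,\ell_D(p)\le\tau+\varepsilon/2$.*

The proposition treats the predictor as a black box. For instance, it applies to the vote share of any base learner trained on disjoint blocks of $o(\sqrt n)$ examples.

**A simpler rule for finite samples.** Train $p$ on the first $\lfloor n/2\rfloor$ examples, and form $\lfloor n/4\rfloor$ disjoint pairs from the rest. Let $K$ count the pairs with different labels. Let $Y$ be the sum, over all pairs, of the first label minus the second. Use the threshold

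$$\theta=\lambda+(1-2\lambda)W,\qquad W=\Phi(Y/\sqrt K),\qquad\lambda=\min\{1/4,\ 4(R+1)/\sqrt K\},\tag{3}$$

with $W=1/2$ and $\lambda=1/4$ when $K=0$.

**Proposition 5.4 (Coarse rounding).** *Let the predictor be $\gamma$-stable, and let $q$ be the probability of the rarer label under $D$. Then procedure (3) satisfies*

$$\mathrm{Err}_R(\mathcal J,D)\le\big(\mathbb E\,\ell_D(p)+\gamma R\big)\Big(1+C\min\Big\{1,\frac{R+1}{\sqrt{nq}}\Big\}\Big).$$

## 6 Conclusion

We have determined the minimax certified accuracy of binary classification under joint training-time and test-time attacks. When $d(R+1)=o(n)$, the entire first-order cost of certification is the cost of protecting one coin flip against $R$ substitutions. A stable vote with a suitably chosen threshold attains this optimum.

**Limitations.** First, the exact curve concerns binary labels and substitutions in an ordered sample. For unordered data we locate the transition but not its shape. Second, the results are statistical: robust empirical risk minimization and exact certification may be computationally hard. Third, the lower bounds concern deterministic procedures, including smoothed classifiers. They hold for each fixed value of a public seed, but not on average over a seed drawn independently of $D$ [3]. Finally, for $R\gg\sqrt n$ we do not determine the order of the term that follows $2\,\mathrm{OPT}$.

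## A Lower Bounds

### A.1 Auxiliary Lemmas

In this subsection, $D$ and $D_n$ are distributions on a finite set. Write $\mathrm{Var}_i$ for the variance in coordinate $i$ with the other coordinates fixed. Write $\mathcal A_R$ for the set of samples within distance $R$ of $\mathcal A$. Both lemmas are proved in Appendix C.

**Lemma A.1.** *Let $I\ge0$ be a function on an interval, and let $\kappa,\omega>0$. Suppose that*

$$I(\mathbb E f)^2\le(\mathbb E\,I(f))^2+\kappa\,\mathrm{Var}f\tag{4}$$

*holds under $D$ for every $f$ with values in that interval and oscillation at most $\omega$. Then, under $D^n$, every $f$ with values in the interval and oscillation at most $\omega$ in each coordinate satisfies*

$$I(\mathbb Ef)\le\mathbb E\sqrt{I(f)^2+\kappa\textstyle\sum_i\mathrm{Var}_if}.$$

**Lemma A.2.** *Let $\limsup V(D_n)\le\sigma^2$ with $\sigma>0$, and let $R/\sqrt n\to r\in[0,\infty]$. If $\mathcal A=\mathcal A^{(n)}$ satisfies $D_n^n(\mathcal A)\ge1/2$, then $\liminf D_n^n(\mathcal A_R)\ge\Phi(r/\sigma)$.*

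### A.2 Lower Bound in Theorem 4.1

Assume $\tau>0$, since the other case is trivial. Let $D_{a,b}$ put mass $a$ on $(x_1,0)$, mass $b$ on $(x_1,1)$, and the rest on $z_0$. Then $\mathrm{OPT}(D_{a,b})\le\min\{a,b\}$.

Given $\mathcal J$, let $\mathcal A$ be the set of samples over these three examples with $\mathcal J(S,x_1)=1$, and let $\mathcal B$ be its complement. Then

$$\mathrm{Err}_R(\mathcal J,D_{a,b})\ge a\Pr[\mathcal A_R]+b\Pr[\mathcal B_R].\tag{5}$$

Move $(a,b)$ along the polygonal path

$$(0,1)\to(\tau,1-\tau)\to(\tau,\tau)\to(1-\tau,\tau)\to(1,0),$$

on which $\mathrm{OPT}\le\tau$. At each endpoint the sample is deterministic. If $\mathcal J$ is wrong there, its error is $1\ge\Psi_r(\tau)$. Otherwise $\Pr[\mathcal A]$ moves continuously from $1$ to $0$, so it equals $1/2$ at some point $(a_n,b_n)$.

It suffices to consider subsequences along which $(a_n,b_n)\to(a,b)$. By symmetry assume $a\le b$, and put $c=(a+b)/(2\tau)\ge1$. We claim that

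$$V(D_{a,b})=\max\{w(a),w(b),w(a+b)\}\le c^2v(\tau).$$

If $a+b=1$, the left side is $w(a)\le w(\tau)$. Otherwise $a=\tau$ and $b=(2c-1)\tau$. In that case $w(b)\le(2c-1)w(\tau)\le c^2w(\tau)$ and $w(a+b)\le c\,w(2\tau)$, which proves the claim.

Apply Lemma A.2 to both sets in (5). The lower limit of the error is at least

$$2\tau c\,\Phi\Big(\frac r{c\sqrt{v(\tau)}}\Big)\ge2\tau\,\Phi\Big(\frac r{\sqrt{v(\tau)}}\Big),$$

because $\Phi$ is concave and nonnegative on $[0,\infty)$. ∎

### A.3 Lower Bound in Theorem 4.2

Use the segment $a+b=1$. As above, either an endpoint has excess error $1$, or $\Pr[\mathcal A]=1/2$ at some point of the segment. At such a point, put $\mu=\min\{a,b\}$ and $\beta=\Pr[\mathcal A_R\cap\mathcal B_R]$. By (5), the excess error is at least $1/2-\mu+\mu\beta\ge\beta/2$.

Inequality (4) holds for $I=w$ and $\kappa=1/2$ for all $f$ with values in $[0,1]$, because $w(\mathbb Ef)=\mathbb E\,w(f)+\mathrm{Var}f\le1/4$. Applying Lemma A.1 to the indicator of a set $\mathcal E$ gives

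$$w(\Pr[\mathcal E])\le\sqrt{n/8}\,\Pr[\partial\mathcal E],$$

where $\partial\mathcal E$ consists of the samples that have a neighbor on the other side of $\mathcal E$.

The $\lceil R/2\rceil$ sets $\partial\mathcal A_k$, for even $k$ with $0\le k<R$, are disjoint subsets of $\mathcal A_R\cap\mathcal B_R$. If $\beta\le1/4$, then $\Pr[\mathcal A_k]\in[1/2,3/4]$ for these $k$. Each of the sets then has probability at least $\frac3{16}\sqrt{8/n}\ge1/(2\sqrt n)$. Thus $\beta\ge\frac14\min\{1,R/\sqrt n\}$. ∎

## B Upper Bounds

### B.1 Proof of Proposition 5.3

Take $\varepsilon\le1/16$, use $r_0=2r$ in Lemma 5.2, and set

$$T=\tau+4\varepsilon\le3/4,\qquad\bar r=r/\sqrt{1-2\varepsilon}+3\varepsilon.$$

All $o(1)$ terms below are for fixed $\varepsilon$ and are uniform in $D$ and $\tau$.

*Good thresholds exist.* The loss $\ell_D(p)$ is $\gamma$-Lipschitz in $S_1$. By the Efron–Stein inequality, its variance is at most $n\gamma^2=o(1)$. So, at a cost of $o(1)$, we may fix $S_1$ with $\ell_D(p)\le\tau+\varepsilon$. Define

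$$L_j=\mathbb E_D\,c_j,\qquad A_j=D(y=0,\,s>\theta_j),\qquad B_j=D(y=1,\,s\le\theta_j).$$

For every $z$ we have $\sum_je_j(z)\le J\ell(p,z)+1$, and the penalty in $c_j(z)$ is nonzero for at most four indices. Averaging over $j$ gives

$$\min_jL_j\le\ell_D(p)+(1+4/\varepsilon)/J\le\tau+2\varepsilon.$$

Let $j(x)=\min\{j:L_j-\min_kL_k\le t(x)\}$. This is a nonincreasing step function of $x$. Every index $j$ in its range has $L_j\le T$, and hence

$$A_j+B_j\le T,\qquad D(|s-\theta_j|\le1/J)\le\varepsilon.\tag{6}$$

*Every attack acts as a shift of the coin.* For a fixed label, $c_j$ is a $(J/\varepsilon)$-Lipschitz function of the score, since it is constant near the jump of $e_j$. An attack changes each score by at most $\gamma R$. Therefore, simultaneously for all attacks,

$$|\hat L'_j-L_j|\le\frac{J\gamma R}\varepsilon+\frac R{\varepsilon|S_2|}+|\hat L_j-L_j|.$$

By Hoeffding's inequality, the right side is at most $\varepsilon^3/2$ for all $j$ with probability $1-o(1)$.

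By Lemma 5.2(i), all attacks satisfy $|G'-G|\le\bar r-\varepsilon$ with probability $1-o(1)$. By Lemma 5.2(ii) and Markov's inequality, $|G|\le1/\varepsilon-\bar r$ with probability at least $1-\varepsilon$, provided that $\varepsilon$ is small in terms of $r$.

On these three events, $t$ is affine on $[G-\bar r,G+\bar r]$, so

$$t(G-\bar r)+\varepsilon^3\le t(G')\le t(G+\bar r)-\varepsilon^3.$$

The gaps $\hat L'_j-\min_k\hat L'_k$ and $L_j-\min_kL_k$ differ by at most $\varepsilon^3$. Hence every attack satisfies

$$j^-:=j(G+\bar r)\ \le\ \hat\jmath'\ \le\ j(G-\bar r)=:j^+.$$

An attacked example with label $0$ can thus be misclassified only if $s>\theta_{j^-}-\gamma R$. One with label $1$ can be misclassified only if $s\le\theta_{j^+}+\gamma R$. Eventually $\gamma R\le1/J$, so by (6) the certified error given $S_1$ is at most

$$\mathbb E_G\,[A_{j^-}+B_{j^+}]+3\varepsilon+o(1).\tag{7}$$

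*The cost of a shift.* Let $\Delta_A$ and $\Delta_B$ be the total variations of the monotone step functions $x\mapsto A_{j(x)}$ and $x\mapsto B_{j(x)}$. By (6),

$$A_{j^-}+B_{j^+}\le T+\min\{A_{j^-}-A_{j^+},\ B_{j^+}-B_{j^-}\}.$$

A jump located at $a$ contributes to these differences only if $|G-a|\le\bar r$. The coin $G$ is independent of $S_1$, so Lemma 5.2(ii) gives

$$\mathbb E_G\,[A_{j^-}+B_{j^+}]\le T+\min\{\Delta_A,\Delta_B\}\,\Gamma(\bar r,V(D)-\varepsilon)+o(1).\tag{8}$$

*Large variations force a large spread.* The numbers $\Delta_A$ and $\Delta_B$ are masses of two sets of examples with different labels, and both are at most $T$. Write $\min\{\Delta_A,\Delta_B\}=cT$ with $c\in[0,1]$. Using the first set, and then the union of the two, we obtain

$$V(D)\ge\max\{w(\Delta_A),\,w(\Delta_A+\Delta_B)\}\ge\max\{cT(1-T),\,2cT(1-2T)\}=c\,v(T)\ge c^2v(T).$$

The function $2\Phi-1$ is concave on $[0,\infty)$ and vanishes at $0$. Thus $c\,\Gamma(r,V(D))\le\Gamma(r,v(T))$, and

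$$T+cT\,\Gamma(r,V(D))\le T+T\,\Gamma(r,v(T))=\Psi_r(T).\tag{9}$$

Finally, $\Gamma$ is uniformly continuous on $[r,r+1]\times[-1,1/4]$, and $\Psi_r$ is uniformly continuous on $[0,3/4]$. For small enough $\varepsilon$, (7)–(9) therefore bound the error by $\Psi_r(\tau)+\zeta+o(1)$. ∎

### B.2 Proof of Proposition 5.4

Condition on the first half of the sample, the test example $z$, and $K$. Then $Y$ is a sum of $K$ independent signs. Put $u=\ell(p,z)+\gamma R$ and $\xi=(R+1)/\sqrt K$.

A successful attack requires $\theta'\le u$ if the label is $0$, and $1-\theta'\le u$ if it is $1$. Replacing $W$ by $1-W$ exchanges these cases, so we treat the first.

Suppose that $K\ge512(R+1)^2$. Then $K'\in[K/2,2K]$, and so $\lambda'\in[2\xi,6\xi]$. The partial derivatives of $\Phi(Y/\sqrt K)$ in $Y$ and $K$ are bounded in absolute value by $0.4/\sqrt K$ and $0.13/K$. Each argument moves by at most $R$, so $|W'-W|\le R/\sqrt K$.

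Since $1/(1-2\lambda')\le1+4\lambda'$, the inequality $\theta'\le u$ implies

$$W\le u(1+24\xi)-2\xi+R/\sqrt K.$$

The Berry–Esseen theorem gives $\Pr[W\le x]\le(x+1/\sqrt K)_+$. The failure probability is thus at most $u(1+24\xi)$.

Suppose instead that $K<512(R+1)^2$. Then $\xi>1/23$ and $\lambda'\ge1/6$. Failure requires $u\ge1/6$, so its probability is at most $6u$.

In both cases the failure probability is at most $u(1+115\min\{1,\xi\})$. The variable $K$ is binomial with parameters $\lfloor n/4\rfloor$ and $2q(1-q)\ge q$, and it is independent of $u$. It remains to note that

$$\mathbb E\min\{1,\xi^2\}\le2(R+1)^2\,\mathbb E\frac1{K+1}\le\frac{8(R+1)^2}{nq},$$

and to apply Jensen's inequality. ∎

### B.3 Upper Bounds in Theorems 4.1 and 4.2

Add both constant functions to $\mathcal H$. This raises $d$ by at most $2$, does not raise $\mathrm{OPT}$, and ensures $\mathrm{OPT}\le q$. If a $\gamma$-stable predictor has expected loss at most $\mathrm{OPT}+\alpha$, Proposition 5.4 then gives

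$$\mathrm{Err}_R\le\mathrm{OPT}+C(R+1)\sqrt{\mathrm{OPT}/n}+C(\alpha+\gamma R).\tag{10}$$

For Theorem 4.2, use Lemma 5.1(b) with $\gamma=\log n\,\sqrt{d/((R+1)n)}$. If this exceeds $1$, the claim is trivial.

For Theorem 4.1, choose $m$ with $d/m\to0$ and $m(R+1)/n\to0$, and use the bagged predictor.

- If $r=0$, then (10) gives $\mathrm{OPT}+o(1)$.
- If $0<r<\infty$, then $m=o(\sqrt n)$, so Proposition 5.3 applies for each fixed $\zeta$. Letting $\zeta$ decrease to $0$ slowly enough gives $\Psi_r(\tau)+o(1)$.
- If $r=\infty$, train on the whole sample and use $\theta=1/2$. Failure requires $\ell(p,z)+\gamma R\ge1/2$, so Markov's inequality gives $2\,\mathrm{OPT}+o(1)$.

None of these choices depends on $\tau$. ∎

### B.4 Proof of Theorem 4.3

Again include the constants in $\mathcal H$. Choose integers $m,P=o(\sqrt n)$ with $d/m\to0$ and $(R+1)/P\to0$.

The bagged predictor depends only on the multiset $S$. An attack moves the empirical distribution by at most $2R/n$ in total variation. It therefore moves $p_S$ by at most $e:=2mR/n=o(1)$.

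Choose $\lambda\to0$ so slowly that $\sqrt{d/m}$, $m/\sqrt n$, $P/\sqrt n$ and $e$ are all $o(\lambda)$. Let $K$ now be the number of labels equal to $1$, and let $W\in[0,1]$ be the distance from $K/P$ to the nearest even integer. Use the threshold $\theta=\lambda+(1-2\lambda)W$.

If $q\le\lambda^2$, then $\mathrm{OPT}\le\lambda^2$. Failure requires $\ell(p_S,z)+e\ge\lambda$. By Lemma 5.1(a) and Markov's inequality, this has probability $o(1)$.

Suppose that $q>\lambda^2$. The law of $K$ is unimodal with largest atom $O(1/(\lambda\sqrt n))$. A shift by less than $2P$ thus changes it by $o(1)$ in total variation, so $K\bmod2P$ is within $o(1)$ of uniform. Consequently $\Pr[W\le x]$ and $\Pr[1-W\le x]$ are both at most $x+o(1)$, uniformly in $x\ge0$.

Fix $z$, and let $\bar u(z)=\mathbb E_S\,\ell(p_S,z)$. By the Efron–Stein and Chebyshev inequalities, $\ell(p_S,z)\le\bar u(z)+\lambda$ with probability $1-o(1)$. On this event, failure requires that $W$ or $1-W$, according to the label of $z$, be at most $\bar u(z)+2\lambda+e+R/P$. This has probability at most $\bar u(z)+o(1)$. Averaging over $z$ and applying Lemma 5.1(a) completes the proof. ∎

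## C Auxiliary Lemmas: Proofs

### C.1 Proof of Lemma 5.2

Identify $\mathcal Z$ with a Borel subset of $[0,1]$, and let $\delta=\varepsilon/8$. Implicit constants in this proof depend only on $\varepsilon$ and $r_0$. We repeatedly use that the variance of a $[0,1]$-valued function is $1$-Lipschitz in the supremum norm.

*The spread is nearly attained by a Lipschitz function of the rank.* Define the midrank $\rho_D(z)=D([0,z))+D(\{z\})/2$. For $z<z'$,

$$\rho_D(z')-\rho_D(z)=D((z,z'))+\tfrac12\big(D(\{z\})+D(\{z'\})\big).\tag{11}$$

Call a point *heavy* if its mass is at least $\delta$, and *light* otherwise. By (11), the midrank of a heavy point is at distance at least $\delta/2$ from the midrank of every other point. Also by (11), the light points with midranks in an interval of length $\delta$ have total mass at most $2\delta$.

Fix $E\subseteq\mathcal Z$. Define $f(\rho_D(z))$ to be $\mathbf 1_E(z)$ for heavy $z$, and $[(a-\rho_D(z))/\delta]_0^1$ for light $z$. Then $f$ is $(2/\delta)$-Lipschitz, and it extends to a function $[0,1]\to[0,1]$ with the same constant.

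By continuity, some $a\in[0,1+\delta]$ gives $\mathbb E_Df(\rho_D)=D(E)$. For this choice,

$$\mathrm{Var}_Df(\rho_D)=w(D(E))-\mathbb E_D\,w(f(\rho_D))\ge w(D(E))-\delta/2.\tag{12}$$

*Construction.* Take a finite $\delta$-net of the $(2/\delta)$-Lipschitz functions $[0,1]\to[0,1]$, and interpolate linearly between its members. This gives a function $\phi:[0,1]^2\to[0,1]$, $L$-Lipschitz in each argument for some $L=L(\delta)$, such that every member of the net equals some $\phi(u,\cdot)$.

Use the first $N_0=\lceil\delta N\rceil$ examples as a pilot, with empirical distribution $\hat D$. Put

$$\hat V(u)=\mathrm{Var}_{\hat D}\,\phi(u,\rho_{\hat D}).$$

Let $Q$ be the quantile function of the density proportional to $e^{\beta\hat V(u)}$ on $[0,1]$. Since $\hat V$ is $L$-Lipschitz, a sufficiently large $\beta=\beta(\delta)$ guarantees

$$\int_0^1\hat V(Q(x))\,dx\ge\max_u\hat V(u)-\delta.$$

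The density is at least $e^{-\beta}$, so $Q$ is $e^\beta$-Lipschitz.

Form $M=\lfloor(N-N_0)/2\rfloor$ pairs $(z_i,\tilde z_i)$ from the remaining examples. Define

$$\psi_i=\phi\big(Q(i/M),\rho_{\hat D}(\cdot)\big),\qquad g(S)=\sum_{i=1}^M\big(\psi_i(z_i)-\psi_i(\tilde z_i)\big).$$

Different pairs use different near-maximizers of the variance. This avoids both an unstable choice of one maximizer and the loss of variance caused by averaging several.

*Property (ii).* Given the pilot, the summands are independent, centered and bounded by $1$. Their total variance is $2\sum_i\mathrm{Var}_D\psi_i\le N/4$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-o(1)$ the distributions $\hat D$ and $D$ differ by $o(1)$ on all half-lines. In that event $\|\rho_{\hat D}-\rho_D\|_\infty=o(1)$. Moreover, $\phi(u,\rho_{\hat D})$ has total variation at most $L$. Its variances under $D$ and $\hat D$ therefore differ by $o(1)$, uniformly in $u$.

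Together with (12), this gives $\max_u\hat V(u)\ge V(D)-3\delta/2-o(1)$. Comparing the Riemann sum with its integral, we obtain for large $N$

$$2\sum_i\mathrm{Var}_D\psi_i\ge2M\,(V(D)-3\delta)\ge N\,(V(D)-\varepsilon/2).$$

If $V(D)\le\varepsilon$, the claimed probability bound is trivial. Otherwise the conditional variance is at least $N\varepsilon/2$, and the Berry–Esseen theorem applies with error $o(1)$. A centered Gaussian gives the most mass to centered intervals, which proves (ii).

*Property (i).* Let $k=\lfloor r_0\sqrt N\rfloor$, and first replace at most $k$ pilot examples. This changes $\hat D$ in total variation, and $\rho_{\hat D}$ uniformly, by at most $k/N_0$. So $\hat V$ changes uniformly by $O(N^{-1/2})$. The same holds for $Q$, since its density is bounded below. Hence

$$\max_i\|\psi'_i-\psi_i\|_\infty=O(N^{-1/2}).$$

Condition on the clean pilot and on each pair as an unordered pair. The orientations of the pairs are independent signs. For a fixed altered pilot, the change in $g$ is a signed sum whose coefficient vector has Euclidean norm $O(1)$. By Hoeffding's inequality, its absolute value exceeds $\varepsilon\sqrt N$ with probability $e^{-\Omega(N)}$.

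The coefficient vector depends only on which pilot positions were replaced, and on the order of the new points relative to one another and to the clean points, with ties allowed. There are at most $(5N^2)^k=e^{o(N)}$ possibilities. A union bound therefore covers all altered pilots.

Once the altered pilot is fixed, every other substitution changes $g$ by at most $1$, because each $\psi_i'$ takes values in $[0,1]$. ∎

### C.2 Proof of Lemma 5.1

(a) A given index belongs to $I$ with probability at most $m/N$. This proves stability.

Fix $S$ and any choice of $\tilde x_i\in U(x_i)$. Let $\widetilde{\mathrm{err}}$ and $\widetilde{\mathrm{err}}_I$ denote ordinary classification error on the examples $(\tilde x_i,y_i)$, over all $i$ and over $i\in I$ respectively. The VC inequality gives

$$\mathbb E_I\sup_{h\in\mathcal H}|\widetilde{\mathrm{err}}(h)-\widetilde{\mathrm{err}}_I(h)|\le C\sqrt{d/m}.$$

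For every $h\in\mathcal H$ we have $\widetilde{\mathrm{err}}_I(h_{S_I})\le\ell_{S_I}(h_{S_I})\le\ell_{S_I}(h)$. Hence

$$\frac1N\sum_i|p_S(\tilde x_i)-y_i|=\mathbb E_I\,\widetilde{\mathrm{err}}(h_{S_I})\le\ell_S(h)+C\sqrt{d/m}.$$

Take the supremum over the $\tilde x_i$, and apply (1).

(b) By part (a) and Markov's inequality, there is $k=O(d)$ with the following property. On any distribution with $\mathrm{OPT}=0$, a bagged predictor trained on $k$ examples and thresholded at $1/2$ has expected loss at most $1/4$. Call the resulting function a *weak classifier*.

Let $m=\lfloor\gamma N/2\rfloor$ and $t=\lceil8\ln N\rceil+1$. If $m<2kt$, the claimed bound exceeds $1$ for large $C$, and a constant predictor suffices.

Otherwise draw $I$ uniformly from $[N]^m$. Let $\mathcal G$ be the family of majority votes of $t$ weak classifiers, each trained on a $k$-tuple from $S_I$. We index this family by $[m]^{kt}$. Draw $f\in\mathcal G$ with probability proportional to $\exp(-\gamma N\ell_S(f)/2)$, and define $p_S=\mathbb E_{I,f}\,f$.

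A replaced example belongs to $S_I$ with probability at most $\gamma/2$. If it does not, then $\mathcal G$ is unchanged and every exponent moves by at most $\gamma/2$. Interpolate linearly between the two sets of exponents. The derivative of $\mathbb E_ff(x)$ along this interpolation is a covariance of absolute value at most $\gamma/2$. Thus $p_S$ is $\gamma$-stable.

Fix $h\in\mathcal H$, and let $T_0$ consist of the examples in $S_I$ on which $h$ has zero loss. If $T_0$ is nonempty, the minimax theorem gives a distribution on weak classifiers trained on $T_0$ that has expected loss at most $1/4$ on each example of $T_0$. Since $me^{-t/8}<1$, Hoeffding's inequality yields an $f\in\mathcal G$ with zero loss on all of $T_0$. If $T_0$ is empty, every $f$ has this property.

Let $b(f)$ be the fraction of $S$ on which $h$ has zero loss and $f$ does not. Each member of $\mathcal G$ depends on at most $kt$ of the draws, and the other draws are independent of it. So

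$$\Pr_I\Big[\min_{f\in\mathcal G}b(f)>x\Big]\le m^{kt}e^{-x(m-kt)}.$$

Integrating gives $\mathbb E_I\min_f\ell_S(f)\le\ell_S(h)+2(1+kt\ln m)/m$. Exponential weighting adds at most $2kt\ln m/(\gamma N)$ in expectation. Since $kt=O(d\log N)$, convexity of $\ell$ and (1) complete the proof. ∎

### C.3 Proof of Lemma A.1

For $n=1$, the claim follows from (4) and Jensen's inequality.

For $n>1$, let $\bar f=\mathbb E_{<n}f$ be the average over the first $n-1$ coordinates. Its oscillation is at most $\omega$, so

$$I(\mathbb Ef)\le\mathbb E_n\sqrt{I(\bar f)^2+\kappa\,\mathrm{Var}\bar f}.$$

By induction, $I(\bar f)\le\mathbb E_{<n}\big(I(f)^2+\kappa\sum_{i<n}\mathrm{Var}_if\big)^{1/2}$. By the triangle inequality, $(\mathrm{Var}\bar f)^{1/2}\le\mathbb E_{<n}(\mathrm{Var}_nf)^{1/2}$. Convexity of the Euclidean norm combines these two bounds into the claim. ∎

### C.4 Proof of Lemma A.2

Let $I=\Phi'\circ\Phi^{-1}$, with $I(0)=I(1)=0$. It satisfies $I''=-1/I$ on $(0,1)$.

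Fix $\kappa>1$ and $e\in(0,1/2)$. Let $f$ take values in $[e,1-e]$, and write $\mu=\mathbb Ef$. If the oscillation of $f$ is small in terms of $\kappa$ and $e$, then $I\ge I(\mu)/\kappa$ between the extreme values of $f$. Taylor's theorem then gives

$$\mathbb E\,I(f)\ge I(\mu)-\frac{\kappa\,\mathrm{Var}f}{2I(\mu)}.$$

Combined with $x^2\ge2I(\mu)x-I(\mu)^2$, this proves (4).

Let $X_n=\mathrm{dist}(S,\mathcal A)/\sqrt n$. Pass to a subsequence along which its law converges weakly to a measure $\nu$ on $[0,\infty]$. Put $F(x)=\nu([0,x])$, so that $F(0)\ge1/2$.

Let $\psi:\mathbb R\to[e,1-e]$ be smooth with compactly supported derivative. As one coordinate varies, $X_n$ stays in an interval of length $n^{-1/2}$. Hence

$$\mathrm{Var}_i\,\psi(X_n)\le\frac{V(D_n)}n\Big(|\psi'(X_n)|+\frac{\|\psi''\|_\infty}{\sqrt n}\Big)^2.$$

Apply Lemma A.1 to $\psi(X_n)$, let $n\to\infty$, and then let $\kappa\downarrow1$. This gives

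$$I\Big(\int\psi\,d\nu\Big)\le\int I(\psi)\,d\nu+\sigma\int|\psi'|\,d\nu.$$

Letting $e\downarrow0$ extends the inequality to functions $\psi$ with values in $[0,1]$.

Choose $\psi$ equal to $1$ up to $x$, equal to $0$ from $x+h$ on, and with $|\psi'|\le(1+h)/h$. Then

$$I\Big(\int\psi\,d\nu\Big)\le\Big(1+\frac{\sigma(1+h)}h\Big)\big(F(x+h)-F(x)\big).$$

Letting $h\downarrow0$ shows that $F'\ge I(F)/\sigma$ almost everywhere. So the nondecreasing function $\Phi^{-1}\circ F$ has derivative at least $1/\sigma$ almost everywhere on $\{x\ge0:F(x)<1\}$. Since $F(0)\ge1/2$, it follows that $F(x)\ge\Phi(x/\sigma)$ for all $x\ge0$.

For $0\le x<r$, weak convergence gives $\liminf\Pr[X_n\le R/\sqrt n]\ge F(x)$. Letting $x\uparrow r$ proves the claim for $r>0$. For $r=0$ it follows from $\mathcal A\subseteq\mathcal A_R$. ∎
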